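# On the Amount of Feedback Needed by Recurrent Neural Networks for Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Elman-style networks can simulate every frontier-to-root tree automaton, while cascade-correlation networks, whose only loops are self-connections, cannot. We determine how much feedback separates the two architectures, by counting the binary units which must be removed from a network to leave a cascade. For sequences, one such unit is known to be enough. For trees of valence $N\ge2$, we show that the worst automaton with $m$ states needs $(1-1/N)\log_2 m$ of them, up to an additive $O(\log\log\log m)$. If the network is Elman-style, the number becomes $(N-1)\log_2 m$, up to an additive $O(N+\log\log m)$. The lower bounds allow any number of step units and monotone sigmoid units, with arbitrary real weights, provided that all threshold decisions, including acceptance, are taken with a positive margin. In particular, no fixed number of binary feedback units makes such cascades universal for trees.*

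**Keywords**—Neural networks for structures, Cascade-correlation, Elman-style networks, Tree automata, Feedback, Lower bounds.

## 1. INTRODUCTION

The power of a recurrent network depends on the cycles allowed among its units. Sperduti (1997) proved that Elman-style networks for structures, where cycles are unrestricted, can simulate every frontier-to-root tree automaton (FRA). He also proved that cascade-correlation networks cannot, by reduction to the case of sequences (Giles et al., 1995; Kremer, 1996). Later work bounded the number of units and connections needed to implement an FRA (Gori et al., 1999), and related cascades on sequences to star-free languages (Knorozova & Ronca, 2024). These results do not say how far a cascade is from being universal. The question matters because the absence of cycles is what allows a network to be grown and trained one unit at a time.

For sequences, the distance is as small as possible. Every finite state machine can be realized with a single binary feedback loop (Friedman, 1966; see also Brzozowski, 1967), which transmits the state one bit at a time while delay lines store the recent input. One might expect the same for trees. Indeed, one extra bit per node suffices to make a regular tree language the projection of a strictly locally testable one (Crespi Reghizzi & San Pietro, 2021). In that result, however, the bit may be guessed, whereas a network has to compute it from the subtree below the node.

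In this paper we show that trees behave differently, and we find the asymptotically exact amount of feedback which they require. Let $\rho(m,N)$ be the number of binary feedback units needed for the worst FRA with $m$ states and valence $N$, and let $\rho_E(m,N)$ be the same number for Elman-style networks. All logarithms are in base 2. For $N\ge2$ and $m\ge16$ we prove

$$\Big(1-\frac1N\Big)\log m-4\;<\;\rho(m,N)\;\le\;\Big(1-\frac1N\Big)\log m+4\log\log\log m+22, \tag{1}$$

$$(N-1)\log m-2\log\log m-4N\;<\;\rho_E(m,N)\;\le\;(N-1)\lceil\log m\rceil+1. \tag{2}$$

The upper bounds use step units only. The lower bounds use three input symbols and allow any number of step units and monotone sigmoid units, assuming that threshold decisions have a positive margin. To our knowledge, no lower bound larger than one was known. On binary trees, for example, (1) says that a network must feed back about half of the bits of the state, and that the other half can be dispensed with.

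Section 2 recalls tree automata, and Section 3 defines the networks and their feedback sets. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

## 2. PRELIMINARIES

We consider finite ordered trees over a finite ranked alphabet $\Sigma$. The *valence* $N$ is an upper bound on the ranks. The children of a node $v$ are $v_1,\dots,v_n$, where $n$ is the rank of its label. Distinct symbols are coded by distinct binary vectors, which may include pointer condition bits, and $l(v)$ is the code of the label of $v$. We write $[K]$ for $\{1,\dots,K\}$.

An FRA consists of a set $Q$ of $m$ states, a set $F\subseteq Q$ of final states, and a function $f_a:Q^n\to Q$ for each symbol $a$ of rank $n\ge0$. The state of a node $v$ labeled $a$ is $q(v)=f_a(q(v_1),\dots,q(v_n))$. A tree is accepted if the state of its root is in $F$.

## 3. NETWORKS AND FEEDBACK SETS

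### 3.1. Networks for Structures

A *network* has a finite set $U$ of hidden units, evaluated in a fixed order. The output of unit $u$ at node $v$ is

$$o_u(v)=\sigma_u\Big(\theta_u+w_u\cdot l(v)+\sum_{j=1}^{n}\sum_{u'\in U}\hat w_{u,u',j}\,o_{u'}(v_j)+\sum_{u'\text{ before }u}\bar w_{u,u'}\,o_{u'}(v)\Big). \tag{3}$$

The weights are arbitrary reals, and the argument of $\sigma_u$ is the *net input*. Each $\sigma_u$ is either the step function, equal to 1 on positive numbers and to 0 elsewhere, or a continuous nondecreasing function with values in $[-1,1]$. A further step unit, the *output unit*, reads the hidden units at the root.

We assume throughout that there is a *margin* $\gamma>0$: on all trees, the net input of every step unit, including the output unit, has absolute value at least $\gamma$. If all units are step units this is no restriction, since there are finitely many net inputs and the thresholds can be shifted. The network *simulates* an FRA if its output is 1 exactly on the accepted trees.

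The two architectures of Sperduti (1997) are special cases of (3). A network is *Elman-style* if all the weights $\bar w$ vanish. It is a *cascade-correlation network* if $\hat w_{u,u',j}=0$ whenever $u'$ comes after $u$.

### 3.2. Feedback Sets

For distinct hidden units, draw an arc from $u'$ to $u$ if $\bar w_{u,u'}$ or some $\hat w_{u,u',j}$ is nonzero. Self-connections give no arc, so they are free of charge. A *feedback set* is a set of step units which meets every directed cycle. Up to the order of the units, the cascade-correlation networks are those for which the empty set is a feedback set. We require feedback units to be binary because a single real-valued unit can carry arbitrarily many bits.

We define $\rho(m,N)$ as the least $r$ such that every FRA with $m$ states and valence $N$ is simulated by a network having a feedback set of at most $r$ units. The number $\rho_E(m,N)$ is defined in the same way with Elman-style networks. No limit is placed on the number of other units.

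## 4. FEEDBACK THAT IS SUFFICIENT

In both constructions, the feedback units attach to each node $v$ a binary *tag* $\tau(v)$, which depends only on the subtree at $v$. The remaining units store the labels and tags found at a bounded distance below $v$.

### 4.1. Elman-style Networks

The first construction applies the serial transmission idea of Friedman (1966) along leftmost paths. For $N=1$ it uses a single feedback unit.

**THEOREM 4.1.** *For $m\ge2$ and $N\ge1$, we have $\rho_E(m,N)\le(N-1)\lceil\log m\rceil+1$.*

*Proof.* Code the states with $\ell=\lceil\log m\rceil$ bits and let $H=2\ell+3$. For a node $v$, let $x_0,\dots,x_n=v$ be its leftmost path, listed from the leaf upwards. Assign a bit $\beta(x_i)$ to each of these nodes so that, for every $s$, the bits of $x_{sH},\dots,x_{sH+H-1}$ spell the word

$$1\,1\,0\;b_1\,0\;b_2\,0\cdots b_\ell\,0,$$

where $b_1\cdots b_\ell$ is the code of $q(x_{sH})$. The last word may be incomplete. The bit of a node depends only on its subtree. Let $\tau(v)$ consist of $\beta(v_1)$ and the codes of $q(v_2),\dots,q(v_N)$, with zeros for missing children. It has $(N-1)\ell+1$ bits.

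We claim that $q(v)$ and $\beta(v)$ are determined by the labels and tags of the last $2H$ nodes of the path, or of the whole path if it is shorter. Once the state of a node on the path is known, the labels and tags above it give all later states. This proves the claim if the leaf is among the given nodes. Otherwise, the tags give $\beta(x_{n-2H}),\dots,\beta(x_{n-1})$, and these bits contain a complete word. It can be located, because the factor $11$ occurs only at the beginning of a word. We thus learn $n\bmod H$ and a state $q(x_{sH})$ with $n-2H\le sH\le n-H$. All later states follow, and so does $\beta(v)$.

Let $\pi_0(v)$ be the label of $v$. For $i\ge1$, let $\pi_i(v)$ consist of this label and the pairs $(\tau(v_j),\pi_{i-1}(v_j))$ for all the children. The network has one unit for each bit of the tag. It also has, for each $0\le i\le2H$, one unit of *level* $i$ for each possible value of $\pi_i$. The latter unit is an **and** of literals of the label bits and, if $i\ge1$, of the tag units and the units of level $i-1$ at the children.

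By the claim, $\pi_{2H}(v)$ determines the states and bits of the children of $v$. Hence it determines $q(v)$ and $\tau(v)$ and, by the claim again, $\beta(v)$. Each bit of a tag is therefore an **or** of units of level $2H$ at one child, and the output is an **or** of units of level $2H$ at the root. The network is Elman-style. When the tag units are removed, every arc goes from one level to the next. □

### 4.2. Cascades with Feedback

When connections within a node are allowed, as they are in a cascade, the feedback can be reduced by a factor which tends to $N$.

**THEOREM 4.2.** *For $m\ge16$ and $N\ge2$, we have $\rho(m,N)\le(1-1/N)\log m+4\log\log\log m+22$.*

The idea is that a tag with slightly more than $(1-1/N)\log m$ bits leaves fewer than $m^{1/N}$ candidates for the state. The candidates of the $N$ children then give fewer than $m$ candidates for the parent, whose tag reduces this number again. The difficulty is that one tag must do this for all depths of observation at once. We need two lemmas.

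The *$d$-window* of $v$ consists of the nodes of its subtree at distance less than $d$ from $v$, with their positions, labels and tags.

**LEMMA 4.3.** *Suppose that tags have $r$ bits, that $q(v)$ is determined by the $d$-window of $v$, and that $\tau(v)$ is determined by the label of $v$ and the $d$-windows of its children. Then the FRA is simulated by a network of step units having a feedback set of $r$ units.*

*Proof.* For each word $\pi$ over $[N]$ of length at most $d$, use a register of units which holds the label and tag of the descendant of $v$ with address $\pi$, or zeros if there is none. The register with address $j\pi$ copies the register with address $\pi$ at the $j$th child. In the register with the empty address, the label units copy the input.

Both $\tau(v)$ and $q(v)$ are functions of these label units and of the registers with nonempty addresses. So the $r$ tag units of the empty address, and the acceptance bit, can be computed by a Boolean circuit of step units connected through the weights $\bar w$. Every cycle passes through one of these $r$ tag units. □

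The second lemma is a list version of the invertible fingerprints of Bauwens and Zimand (2019), which go back to Muchnik (2002). We give a direct proof with the parameters that we need.

**LEMMA 4.4.** *Let $D,R$ be positive integers, let $K=16D$, and let*

$$\lambda(n)=\max\Big\{K,\;16D^2\,\frac mR\Big(\frac nm\Big)^{3/4}\Big\}.$$

*There are functions $h_1,\dots,h_K:Q\to[R]$ and sets $\Lambda(P,k,c)\subseteq P$, for $P\subseteq Q$, $k\in[K]$ and $c\in[R]$, such that:*

1. *$|\Lambda(P,k,c)|\le\lambda(|P|)$;*
2. *if a state $q$ belongs to each of $P_1,\dots,P_D$, then there is a $k$ such that $q\in\Lambda(P_i,k,h_k(q))$ for all $i\in[D]$.*

*Proof.* Choose all values $h_k(q)$ independently and uniformly. For a set $B$ of $n\ge1$ states, let $G_k$ be the set of values which $h_k$ takes more than $\lambda(n)$ times on $B$. Call $q\in B$ *light in $B$* if $h_k(q)\in G_k$ for fewer than 16 indices $k$. We show that, with positive probability, every nonempty $B$ has a light element.

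Fix $n$ and put $z=\lambda(n)R/n$, so that $z\ge16D^2(m/n)^{1/4}$. There are at most $(em/n)^n\le(ez^4)^n$ choices for $B$. Each $G_k$ has at most $n/\lambda(n)=R/z$ elements, so the number of choices for $(G_1,\dots,G_K)$ is at most $(ez)^{Kn/\lambda(n)}\le(ez)^n$. For fixed $B$ and fixed sets $G_k$ of such sizes, a given state satisfies $h_k(q)\in G_k$ for at least 16 indices with probability at most

$$\binom K{16}z^{-16}\le\Big(\frac{eD}{z}\Big)^{16}\le z^{-8}.$$

These events are independent for different states. The probability that some set of size $n$ has no light element is therefore at most $(e^2z^{-3})^n\le3^{-n}$. The sum over $n\ge1$ is less than 1, so we can fix functions for which every nonempty set has a light element.

For each $P$, fix an enumeration $q_1,\dots,q_n$ such that $q_j$ is light in $\{q_1,\dots,q_j\}$, by choosing its elements from the last to the first. Let $\Lambda(P,k,c)$ consist of the first $\lfloor\lambda(n)\rfloor$ elements with $h_k$-value $c$, or of all of them if there are fewer. Property 1 holds.

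Since $\lambda(j)\le\lambda(n)$, there are fewer than 16 indices $k$ with $q_j\notin\Lambda(P,k,h_k(q_j))$. The sets $P_1,\dots,P_D$ thus exclude fewer than $16D=K$ indices, which proves property 2. □

*Proof of Theorem 4.2.* Put

$$\mu=m^{1/N},\qquad D=1+\lceil2\log\log m\rceil,\qquad K=16D,\qquad R=\lceil32D^2m/\mu\rceil.$$

Note that $D\le3\log\log m$. If $\mu<K$, use the code of $q(v)$ as the tag and apply Lemma 4.3 with $d=1$. This takes $\lceil\log m\rceil\le(1-1/N)\log m+\log D+5$ bits, which is within the bound. Assume from now on that $\mu\ge K$, and apply Lemma 4.4. Our choice of $R$ gives

$$\lambda(n)\le\max\{K,\ \mu\,(n/m)^{3/4}/2\}. \tag{4}$$

We define, from the frontier to the root, lists $L_0(v),\dots,L_D(v)$, all of which contain $q(v)$. Let $L_0(v)=Q$. If $v$ has label $a$ and $n$ children, put

$$P_i(v)=f_a\big(L_{i-1}(v_1)\times\dots\times L_{i-1}(v_n)\big),\qquad i\in[D].$$

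For a leaf, this is $\{q(v)\}$. All these sets contain $q(v)$. Let $k$ be the least index satisfying property 2 for $q(v)$ and these sets, and put

$$c=h_k(q(v)),\qquad L_i(v)=\Lambda(P_i(v),k,c).$$

The tag of $v$ is $(k,c,p)$, where $p$ is the position of $q(v)$ in $L_D(v)$ under a fixed order of $Q$.

By induction on $i$, the set $P_i(v)$ is determined by the label of $v$ and the $(i-1)$-windows of its children, and $L_i(v)$ is determined by the $i$-window of $v$. Thus the $D$-window of $v$ determines $L_D(v)$ and $p$, and hence $q(v)$. It follows that the label of $v$ and the $D$-windows of its children determine $q(v)$ and all the sets $P_i(v)$, and hence the tag. So Lemma 4.3 applies with $d=D$.

It remains to bound $p$. With $\delta_i=2^{-(3/2)^{i-1}}$, we claim that

$$|L_i(v)|\le\max\{K,\mu\delta_i\}\qquad\text{for all }v\text{ and all }i\in[D].$$

For $i=1$ this follows from (4). Assume it for $i<D$, and put $\delta=\max\{K/\mu,\delta_i\}$. Then $\delta\le1\le\mu\delta$, so

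$$|P_{i+1}(v)|\le(\mu\delta)^N=m\delta^N\le m\delta^2.$$

By (4), $|L_{i+1}(v)|\le\max\{K,\mu\delta^{3/2}\}\le\max\{K,\mu\delta_{i+1}\}$, which proves the claim.

Since $(3/2)^{D-1}\ge\log m$, we have $\mu\delta_D\le1$, and hence $p\le K$. The tag can therefore be coded with

$$\lceil\log(K^2R)\rceil\le(1-1/N)\log m+4\log D+15$$

bits. Finally, $4\log D\le4\log\log\log m+7$. □

## 5. FEEDBACK THAT IS NECESSARY

The leading terms of both constructions are optimal. The automata which show this have a simple form. Given $f:Q^N\to Q$ with $Q=\{0,\dots,m-1\}$, let $A_f$ have $F=\{0\}$ and three symbols:

- a leaf symbol $\mathsf{zero}$, with state 0;
- a unary symbol $\mathsf{next}$, which adds 1 modulo $m$;
- a symbol $\mathsf{mix}$ of rank $N$, whose transition function is $f$.

**THEOREM 5.1.** *For $m\ge16$ and $N\ge2$, there is an $f$ such that every feedback set of every network simulating $A_f$ has more than $(1-1/N)\log m-4$ units.*

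**THEOREM 5.2.** *For $m\ge16$ and $N\ge2$, there is an $f$ such that every feedback set of every Elman-style network simulating $A_f$ has more than $(N-1)\log m-2\log\log m-4N$ units.*

We prove both theorems by maintaining a set of distinct states which a growing part of the network fails to distinguish. Each further unit may split this set, but the symbol $\mathsf{mix}$ enlarges it again. The function $f$ comes from a standard probabilistic argument.

**LEMMA 5.3.** *For every nonempty family $\mathcal C$ of subsets of $Q^N$, there is an $f$ such that $|f(C)|>m/2$ whenever $C\in\mathcal C$ and $|C|\ge m+\log|\mathcal C|$.*

*Proof.* Choose $f$ uniformly. For such a $C$ and a set $T$ of at most $m/2$ states, the probability that $f(C)\subseteq T$ is at most $2^{-|C|}\le2^{-m}/|\mathcal C|$. There are fewer than $2^m|\mathcal C|$ pairs $(C,T)$. □

### 5.1. Eliminating the Units of a Cascade

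Fix a network which simulates $A_f$ and a feedback set $\Phi$ of $r$ units. A *configuration* is a pair $(q,o)$ of a state and a vector of hidden outputs. Each symbol acts on configurations, through its transition function and eqn (3). Let $X$ be the closure in $Q\times[-1,1]^U$ of the set of configurations found at the roots of trees, where $Q$ is discrete. The set $X$ is compact, and step units take only the values 0 and 1 on it.

**LEMMA 5.4.** *The set $X$ is closed under the action of the symbols. Two configurations in $X$ with the same hidden outputs have the same state.*

*Proof.* Let $x_1,\dots,x_n\in X$ and let $a$ have rank $n$. Take sequences of trees whose configurations converge to the $x_j$, and join corresponding trees under a root labeled $a$. Consider the units in their evaluation order. By induction, the net input of each unit at the new root converges to its net input in $a(x_1,\dots,x_n)$. The output converges as well: by continuity for a continuous unit, and for a step unit because the limiting net input has absolute value at least $\gamma$. Hence $a(x_1,\dots,x_n)\in X$.

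The same argument for the output unit shows that it gives 1 on $(q,o)\in X$ exactly when $q=0$. Now let $(q,o),(q',o)\in X$, and apply $\mathsf{next}$ to both $m-q$ times. The hidden outputs remain equal and the first state becomes 0. The second state must then become 0 too, so $q'=q$. □

Fix $t$ with $2\le t\le m$. A *bundle* is a set of $t$ configurations of $X$ with distinct states. Bundles exist, because every state is reached by a tree. The *colour* of a configuration is its vector of outputs on $\Phi$, so there are at most $2^r$ colours. A real function of $N$ arguments is *additive* if it has the form $\sum_jg_j(x_j)$.

We say that the network is *$t$-splitting* if, for all bundles $Y_1,\dots,Y_N$ and every additive function $g$ on $Y_1\times\dots\times Y_N$, this product has $2^r+1$ subsets with the following properties.

- **(a)** For each of these subsets $E$, the image $\mathsf{mix}(E)$ is a bundle of a single colour.
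- **(b)** If two of them, $E$ and $E'$, give the same colour, then $\max_Eg\le\min_{E'}g$ or $\max_{E'}g\le\min_Eg$.

**LEMMA 5.5.** *A network which simulates $A_f$ is not $t$-splitting.*

*Proof.* Suppose that it is. List the units outside $\Phi$ as $u_1,\dots,u_M$, so that every arc among them goes from a smaller index to a larger one. Call a set of configurations *$i$-uniform* if its members agree on $\Phi$ and on $u_1,\dots,u_i$. We construct an $i$-uniform bundle for each $i\le M$. For $i=M$, this contradicts Lemma 5.4, since $t\ge2$.

For $i=0$, use (a). Assume that there is an $i$-uniform bundle with $i<M$, and let $u=u_{i+1}$. Let $w_j$ be the weight of the self-connection of $u$ from the $j$th child, and put

$$g(x_1,\dots,x_N)=\sum_jw_j\,o_u(x_j).$$

Let $W\subseteq X$ be any $i$-uniform set, and consider the tuples in $W^N$ whose image under $\mathsf{mix}$ has a given colour. At the parent, unit $u_s$ reads only $\Phi$ and $u_1,\dots,u_{s-1}$. At the children, it reads only these units and itself. By induction on $s\le i$, all the images agree on $u_s$. Consequently,

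$$\text{the images form an }i\text{-uniform set, on which }o_u=\sigma_u(g+\text{constant}). \tag{5}$$

A *chain* is a sequence of bundles $Y^1,\dots,Y^n$ whose union is $i$-uniform and which satisfies $\max_{Y^\alpha}o_u\le\min_{Y^{\alpha+1}}o_u$ for all $\alpha<n$. A chain of length 1 exists by assumption. We show that a chain of length $n$ yields one of length $n+1$.

For $\alpha\in[n]$, let $\Pi_\alpha$ be the product whose $j$th factor is $Y^\alpha$ if $w_j\ge0$, and $Y^{n+1-\alpha}$ if $w_j<0$. Then

$$\max_{\Pi_\alpha}g\le\min_{\Pi_{\alpha+1}}g\qquad(\alpha<n).$$

Apply the splitting property to each $\Pi_\alpha$. Among the resulting $n(2^r+1)$ subsets, at least $n+1$ give the same colour. By (b) and the last inequality, they can be listed so that the maximum of $g$ on each is at most its minimum on the next. By (5) and the monotonicity of $\sigma_u$, their images form a chain of length $n+1$.

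There are thus chains of every length $n$. Since $o_u$ lies in $[-1,1]$, such a chain contains an $i$-uniform bundle on which $o_u$ varies by at most $2/n$. Regard these bundles as points of the compact space $X^t$, and take a convergent subsequence. The limit has distinct states, is $i$-uniform, and has constant $o_u$. It is an $(i+1)$-uniform bundle. □

### 5.2. Proofs of the Lower Bounds

It is now enough to show that a network with a small feedback set is $t$-splitting for some $t$.

*Proof of Theorem 5.1.* Choose $f$ by Lemma 5.3 for the family of all products $S_1\times\dots\times S_N$ of subsets of $Q$. This family has at most $2^{Nm}$ members, so every product with at least $(N+1)m$ tuples has more than $m/2$ images. Put

$$t=\big\lceil((N+1)m)^{1/N}\big\rceil,\qquad\text{so that}\qquad2\le t\le3m^{1/N}.$$

Suppose that $r\le(1-1/N)\log m-4$. Then $4t2^r\le m$, and in particular $t\le m$.

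Take bundles $Y_1,\dots,Y_N$ and an additive function $g$. Since $t^N\ge(N+1)m$, we can select more than $m/2$ tuples of the product whose images under $\mathsf{mix}$ have distinct states. Group them by the colour of the image and sort each group by $g$. Cut each group into consecutive runs of $t$ tuples, discarding a remainder of fewer than $t$. The runs satisfy (a) and (b), and their number is greater than

$$\frac m{2t}-2^r\ge2^r.$$

The network is therefore $t$-splitting, contrary to Lemma 5.5. □

In an Elman-style network, the net input of a feedback unit is an additive function of the children. This prevents the unit from depending freely on the state of the parent, and gives the larger bound.

*Proof of Theorem 5.2.* A *half-space* is a subset of $Q^N$ on which some additive function is positive. Since $Q^N$ is finite, the complement of a half-space is a half-space.

Write each tuple as the concatenation of $N$ unit vectors of $\mathbb R^m$. Half-spaces then become homogeneously linearly separable subsets of $m^N$ points in $\mathbb R^{Nm}$. Among $n$ points in $\mathbb R^d$ there are at most $2\sum_{i<d}\binom{n-1}{i}$ such subsets (Cover, 1965), which is at most $n^d$ for $n\ge2$. Hence there are at most $2^{N^2m\log m}$ half-spaces.

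Let $\mathcal C$ consist of all intersections of a product $S_1\times\dots\times S_N$ with $\lfloor N\log m\rfloor$ half-spaces. Fewer half-spaces may be used, since $Q^N$ is itself one. We have $\log|\mathcal C|\le Nm+N^3m\log^2m$, so

$$Z=\lfloor2N^3m\log^2m\rfloor\ge m+\log|\mathcal C|.$$

Choose $f$ by Lemma 5.3 and put $t=\lceil m/2\rceil$. Suppose that $r\le(N-1)\log m-2\log\log m-4N$. Then $r+2\le\lfloor N\log m\rfloor$. Using $N^3\le2^{3N-2}$, we also get

$$\frac{t^N}{Z}\ge\frac{m^{N-1}}{2^{N+1}N^3\log^2m}\ge2^{r+1}. \tag{6}$$

Take bundles $Y_1,\dots,Y_N$ and an additive function $g$. Identify each member of $Y_j$ with its state, so that the product becomes a subset of $Q^N$. Because the network is Elman-style and $\Phi$ consists of step units, the tuples whose image has a given colour form the intersection of this product with $r$ half-spaces.

For sufficiently small $\varepsilon>0$, the additive function

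$$g'=g+\varepsilon\sum_jm^{j-1}q_j$$

is injective on the product and preserves all strict inequalities between values of $g$. Sort the tuples of each colour by $g'$ and cut them into consecutive runs of $Z$ tuples, discarding a remainder of fewer than $Z$. By (6), the number of runs is greater than $t^N/Z-2^r\ge2^r$.

Each run is the intersection of the product with $r+2$ half-spaces, the last two being bounds on $g'$. It therefore belongs to $\mathcal C$, and it has more than $m/2$ images under $f$. From each run select $t$ tuples with distinct images under $f$. The selected sets satisfy (a) and (b), contrary to Lemma 5.5. □

Theorems 4.1, 4.2, 5.1 and 5.2 prove (1) and (2). In particular, we have

**COROLLARY 5.6.** *For fixed $N\ge2$ and $m\to\infty$,*

$$\rho(m,N)\sim(1-1/N)\log m\qquad\text{and}\qquad\rho_E(m,N)\sim(N-1)\log m.$$

If connections leaving step units are added to a cascade, their sources form a feedback set. Theorem 5.1 therefore also gives

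**COROLLARY 5.7.** *For every $r$, there is an FRA with three symbols and valence 2 which cannot be simulated, with a positive margin, by any network obtained from a cascade-correlation network by adding at most $r$ connections that leave step units.*

## 6. CONCLUSIONS

We have measured the gap between the two architectures compared by Sperduti (1997). On sequences it is closed by one binary feedback unit. On trees it grows with the automaton: in the worst case, asymptotically a fraction $1-1/N$ of the bits of the state must be fed back, and this fraction suffices. An Elman-style network needs asymptotically $N$ times as much. For $N\ge3$ and large $m$, this is more feedback units than there are bits in the state. A constructive algorithm which is meant to learn arbitrary tree automata with such networks must therefore be able to create an unbounded number of feedback units, however many cascaded units it installs.

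Two questions remain open. We do not know whether the term $\log\log\log m$ in (1), or the term $\log\log m$ in (2), is necessary. Also, our treatment of sigmoid units relies on the margin, and we do not know whether the lower bounds hold when threshold decisions may be arbitrarily close.
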